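# The Number of Wealth Classes Needed to Test the Effect of Inequality on Higher-Order Risk Aversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with a common smooth, increasing and strictly concave utility function differ in wealth and share risk efficiently. Two-class economies are known to decide whether inequality always raises the representative agent's prudence. We find the corresponding number at every order $n\ge4$. Suppose that the first $n$ derivatives of utility alternate in sign and that per capita wealth is given. Then exactly $\lfloor n/2\rfloor+1$ classes are needed to decide whether inequality always raises an $n$th order Arrow–Pratt index while preserving the signs of the derivatives up to the one in its denominator. For lowering the index the number is $\lceil n/2\rceil+1$. Neither number can be reduced, even for completely monotone marginal utility. Exactly $\lfloor n/2\rfloor$ classes are needed to decide whether the representative agent is always $n$th degree risk averse.

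Key words: wealth inequality, higher-order risk aversion, corner point solutions, Lagrange inversion.

## Introduction

The paper [1] identifies nonlinear programs that are solved at corner points. It deduces that wealth inequality raises downside risk aversion in all economies as soon as it does so in all two-class economies. At order two, the same reduction follows from Gollier's (2001) criterion of concave risk tolerance. We ask whether two classes remain enough for temperance and the higher orders and, if not, how many are needed.

The answer is about half the order. The relevant objective function is neither concave nor convex, but the numbers of positive and negative eigenvalues of its Hessian can be computed. They bound the number of classes in an extremal economy (Theorem 1), and the bounds are attained (Theorem 2).

The exact counts for comparing indices concern a given per capita wealth, or a given bounded range of it. One may instead require the index to be raised at all wealth levels in the domain of utility at once. For this variant our result is partial: when $n\ge100$ the number lies between $\lfloor\sqrt n/2\rfloor-2$ and $\lfloor n/2\rfloor+1$ (Theorem 3).

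The closest earlier result is Proposition 6 of [1], which treats order three. The diffidence theorem of Gollier and Kimball (1996) covers criteria that are linear in probabilities. Beyond order three, the only reductions we know of are of Carathéodory type, and they require about $n$ classes.

Our work also belongs to the literature on aggregating risk attitudes. Hara, Huang and Kuzmics (2007) show that heterogeneous cautiousness makes aggregate risk tolerance more convex, which is the fourth order instance of the curvature studied here. Suen (2018) shows that a group need not inherit standard risk aversion. The higher-order notions we use come from Ekern (1980), Caballé and Pomansky (1996), and Liu and Meyer (2013).

## 1 Two Lemmas

Let $u$ be $C^\infty$ on an open interval $J$, with $u'>0$ and $u''<0$. An *economy* is a finitely supported probability measure $\mu=\sum p_i\delta_{x_i}$ on $J$, and its atoms are its *classes*. Class $i$ has population share $p_i$ and receives $x_i$ in the state where per capita wealth is $z=\sum p_ix_i$. Under efficient risk sharing, the representative agent's utility near $z$ is
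$$u_\mu(z')=\max\Big\{\sum p_i\,u(x_i')/u'(x_i):\ \sum p_ix_i'=z'\Big\}.$$
For $1\le m<n$ define
$$D_j(\mu)=(-1)^{j-1}\frac{u_\mu^{(j)}(z)}{u_\mu'(z)},\qquad A_{n,m}=\frac{D_n}{D_m}.$$
Thus $A_{3,2}$ is prudence, $A_{4,3}$ is temperance, and $D_n\ge0$ is $n$th degree risk aversion. In the egalitarian economy $\delta_z$ these are the indices of $u$ itself.

Let $I$ be the inverse of $u'$, and put
$$\phi_x(s)=\frac{x-I(e^su'(x))}{s},\qquad \phi=\sum p_i\phi_{x_i}=\phi_0+\phi_1s+\cdots,$$
where functions of $s$ are identified with their Taylor series. The coefficient $\phi_0>0$ is mean risk tolerance. The first-order conditions give $u_\mu'(z-s\phi(s))=e^s$.

Write $[s^k]$ for the coefficient of $s^k$. The Lagrange inversion formula (Gessel 2016) states that if $r=s\phi(s)$, then $[r^k]f(s)=k^{-1}[s^{k-1}]f'(s)\phi(s)^{-k}$ for $k\geq 1$. Hence $D_1=1$ and
$$D_j=(j-2)!\,[s^{j-2}]\,e^s\phi^{1-j},\qquad j\ge2.\tag{1}$$

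Fix $n\ge3$. We truncate $\phi$ to $(a,b)$, where $a=(\phi_0,\dots,\phi_{n-3})$ and $b=\phi_{n-2}$, and use (1) to regard $D_1,\dots,D_n$ as functions on $\{\phi_0>0\}$. Only $D_n$ involves $b$, and it is affine in $b$. For each constant $c$ there is therefore a smooth function $G$ such that
$$F:=D_n-cD_m=(n-1)!\,\phi_0^{-n}\,\big(G(a)-b\big).\tag{2}$$
Both $a$ and $b$ are linear in the population shares.

**Lemma 1** *Let $n\ge3$, $1\le m<n$ and $\phi_0>0$.*

1. *If $c=0$, the Hessian of $G$ at $a$ has exactly $\lfloor n/2\rfloor-1$ positive eigenvalues.*
2. *If $c>0$ and $D_j(a)>0$ for all $j\le m$, it has exactly $\lfloor n/2\rfloor-1$ positive and $\lceil n/2\rceil-1$ negative eigenvalues.*

Proof: See Appendix A.

The smallest cases show what happens. When $n=3$ there is no positive eigenvalue, so $G$ is concave and corner points are optimal. When $n=4$ and $m=1$,
$$G=\frac{\phi_0}{6}-\phi_1+\frac{2\phi_1^2}{\phi_0}-\frac{c\phi_0^4}{6}.\tag{3}$$
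The Hessian has determinant $-8c\phi_0$, so for $c>0$ there is one convex direction and one concave direction.

The next lemma shows that each convex direction costs at most one class. It is a standard use of second-order conditions; compare Hager et al. (1991).

**Lemma 2** *Let $\Sigma$ be a nonempty bounded set defined by $p\ge0$ and $r$ linear equations. Let $\Psi$ be $C^2$ near $\Sigma$, with a Hessian that has at most $q$ positive eigenvalues at each point of $\Sigma$. Then $\Psi$ attains its minimum on $\Sigma$ at a point with at most $q+r$ nonzero coordinates.*

Proof: Let $p^\varepsilon$ minimize $\Psi(p)-\varepsilon|p|^2$ on $\Sigma$, and suppose it has $k$ nonzero coordinates. The directions that involve only these coordinates and preserve the equations form a space of dimension at least $k-r$. The Hessian of $\Psi$ at $p^\varepsilon$ is positive definite on this space, so $k-r\le q$. Take a limit point as $\varepsilon\downarrow0$. Q.E.D.

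## 2 Main Results

We say that an economy $\mu$ with per capita wealth $z$ *raises* $A_{n,m}$ if
$$D_j(\mu)>0\ \text{ for all } j\le m,\qquad\text{and}\qquad A_{n,m}(\mu)\ge A_{n,m}(\delta_z).$$
It *lowers* $A_{n,m}$ if the same holds with the last inequality reversed.

**Theorem 1** *Let $n\ge3$. In Statements 2 and 3, fix $1\le m<n$ and $z\in J$, and assume that $(-1)^{j-1}u^{(j)}>0$ on $J$ for $1\le j\le n$.*

1. *$D_n\ge0$ in all economies if and only if this holds in those with at most $\lfloor n/2\rfloor$ classes. Among economies with a given per capita wealth, $\lfloor n/2\rfloor+1$ classes suffice. The same is true for $D_n>0$.*
2. *All economies with per capita wealth $z$ raise $A_{n,m}$ if and only if those with at most $\lfloor n/2\rfloor+1$ classes do.*
3. *All economies with per capita wealth $z$ lower $A_{n,m}$ if and only if those with at most $\lceil n/2\rceil+1$ classes do. When $n=3$, two classes suffice.*

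By Statement 1, the sign requirement in "raises" and "lowers" is automatic here when $m\le3$.

Proof: Only sufficiency needs an argument. Fix the wealth levels $x_i$ of an arbitrary economy and let the shares vary. By (2), $F$ has the sign of
$$\Psi(p)=G\Big(\sum p_ia(x_i)\Big)-\sum p_ib(x_i).$$
The Hessian of $\Psi$ is a linear pullback of that of $G$. It therefore has no more positive eigenvalues, and no more negative ones.

For Statement 1, take $c=0$ and apply both lemmas. There is one equation, $\sum p_i=1$, and a second if $z$ is given.

For Statements 2 and 3, the hypothesis and Statement 1 show that $D_1,\dots,D_m$ are positive in every economy with per capita wealth $z$. Put $c=A_{n,m}(\delta_z)>0$. The second part of Lemma 1 now holds on the whole feasible set. Apply Lemma 2 with $r=2$, to $\Psi$ for Statement 2 and to $-\Psi$ for Statement 3.

It remains to treat lowering when $n=3$. Here $G$ is concave, so
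$$\Psi(\mu)\le\int L\,d\mu-L(z),\qquad L(x)=G'(a(z))\,a(x)-b(x).$$
Consider the two-class economy with mean $z$ that gives a small share $\tau$ to $x$. Its value of $\Psi$ is
$$\tau\,[L(x)-L(z)-L'(z)(x-z)]+o(\tau).$$
By hypothesis the bracket is nonpositive for every $x$. Integrating it with respect to $\mu$ gives $\Psi(\mu)\le0$. Q.E.D.

The case $n=3$ shows that an eigenvalue count can overstate the number of classes. From order four on it does not.

**Theorem 2** *Let $n\ge4$, $1\le m<n$ and $J=(0,\infty)$.*

1. *There is a $u$ with $(-1)^{j-1}u^{(j)}>0$ for $1\le j\le n$ such that $D_n>0$ in every economy with fewer than $\lfloor n/2\rfloor$ classes, but $D_n<0$ in some economy.*
2. *There are a $u$ with completely monotone $u'$ and a nonempty open interval $Z$ with the following property. For each $z\in Z$, every economy with per capita wealth $z$ and at most $\lfloor n/2\rfloor$ classes raises $A_{n,m}$, but some economy with per capita wealth $z$ strictly lowers it.*
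3. *Statement 2 also holds with "raises" and "lowers" interchanged and $\lceil n/2\rceil$ in place of $\lfloor n/2\rfloor$.*

Proof: See Appendix B.

The examples are perturbations of logarithmic utility. Replacing $u(x)$ by $u(z_0+\rho x)$, with $z_0\in Z$ and $\rho>0$ small, gives examples on a half-line for which $Z$ contains any prescribed bounded set.

One might hope that a fixed number of classes would do if the test were passed at *every* $z\in J$. The last theorem rules this out.

**Theorem 3** *Let $N\ge3$, $n\ge4(N+2)^2$ and $1\le m<n$. There is a $u$ on a bounded open interval, with $(-1)^{j-1}u^{(j)}>0$ for $1\le j\le n$, such that every economy with fewer than $N$ classes raises $A_{n,m}$, whatever its per capita wealth, while some economy with $N$ classes strictly lowers it.*

Proof: See Appendix C.

## 3 Applications

### 3.1 Temperance and Wealth Inequality

Let $T=-u'/u''$ be risk tolerance and $C=T'$ cautiousness, so that $\phi_x=T-\frac12TCs+\cdots$. Equations (2) and (3) give
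$$\Big(\sum p_iT(x_i)\Big)^4D_4(\mu)=\sum p_iT(x_i)^4D_4(\delta_{x_i})-3\sum p_iT(x_i)\big(C(x_i)-\bar C\big)^2,$$
where $\bar C$ is mean cautiousness under weights proportional to $p_iT(x_i)$. The last term is the dispersion effect of Hara, Huang and Kuzmics (2007), and it supplies the convex direction.

At a given per capita wealth, two classes thus decide the effect of inequality on prudence, while temperance requires three. The table lists the first few counts.

| Order $n$ | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|
| $D_n\ge0$ always | 2 | 2 | 3 | 3 | 4 |
| $A_{n,m}$ always raised at $z$ | 3 | 3 | 4 | 4 | 5 |
| $A_{n,m}$ always lowered at $z$ | 3 | 4 | 4 | 5 | 5 |

### 3.2 The Schwarzian Derivative

The two-class test in [1] for the Schwarzian derivative $S=D_3-\frac32D_2^2$ assumes that $S\ge0$. This assumption can be dropped.

**Proposition 1** *For any $u$ as in Section 1 and any $z\in J$, we have $S(\mu)\ge S(\delta_z)$ in all economies with per capita wealth $z$ if and only if this holds in those with two classes.*

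Proof: Put $c=S(\delta_z)$. By (1), the inequality reads $c\phi_0^3+\frac12\phi_0+2\phi_1\le0$. If $c\ge0$, the left side is convex, and Lemma 2 applies to its negative with $q=0$ and $r=2$. If $c<0$, it is concave, and the last paragraph of the proof of Theorem 1 applies. Q.E.D.

## 4 Conclusion

The two-class test for wealth inequality stops at order three. At a given per capita wealth, and under the sign conditions of Theorem 1, one more class is needed for every two further orders. The exact number for comparisons made at all wealth levels at once remains undetermined, although it tends to infinity with the order.

## Appendix A Proof of Lemma 1

Complete $a$ to $\phi=(a,G(a))$, so that $F(\phi)=0$. Let $Q$ be the Hessian form of $F$ at $\phi$. By (2), dropping the last coordinate identifies $\ker dF$ with $\mathbb R^{n-2}$. It also identifies the restriction of $Q$ to $\ker dF$ with a positive multiple of the Hessian of $G$.

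We work in the ring $\mathbb R[s]/(s^{n-1})$. Put
$$d=n-m,\qquad\omega=(s\phi)^d,\qquad\alpha=c\,\frac{(m-1)!}{(n-1)!},\qquad\beta=c\,\frac{m!}{n!}.$$
Differentiating (1) gives
$$dF(h)=-(n-1)!\,[s^{n-2}]\,e^s\phi^{-n}(1-\alpha\omega)\,h,$$
$$Q(h)=n!\,[s^{n-2}]\,e^s\phi^{-n-1}(1-\beta\omega)\,h^2.\tag{4}$$
These formulas include the case $m=1$, in which $\omega=0$.

The factor multiplying $h^2$ has a positive constant term, so it is the square of a unit. Hence $Q$ is congruent to $[s^{n-2}]h^2=\sum_{i=0}^{n-2}h_ih_{n-2-i}$. This form is nondegenerate, with $\lfloor n/2\rfloor$ positive and $\lceil n/2\rceil-1$ negative squares.

Let $v=\phi(1-\alpha\omega)/(1-\beta\omega)$, which is nonzero. Then $Q(v,h)=-n\,dF(h)$, so $\ker dF$ is the $Q$-orthogonal complement of $v$. It remains to find the sign of $Q(v)$.

Put $\hat D_j=D_j/(j-2)!$ for $j\ge2$, and $\hat D_j=0$ otherwise. By (1), $[s^{n-2}]e^s\phi^{1-n}\omega^i=\hat D_{n-id}$. The identity
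$$\frac{(1-\alpha\omega)^2}{1-\beta\omega}=1+(\beta-2\alpha)\omega+\frac{(\alpha-\beta)^2\omega^2}{1-\beta\omega}$$
then gives
$$Q(v)=n!\Big[\hat D_n+(\beta-2\alpha)\hat D_m+(\alpha-\beta)^2\sum_{i\ge1}\beta^{i-1}\hat D_{m-id}\Big].$$
Since $D_n=cD_m$, the first two terms contribute
$$cD_m\,[\,n(n-1)+m(m-1)-2n(m-1)\,]=cD_m\,d(d+1).$$

Under the hypotheses of Statement 2 the remaining terms are nonnegative, so $Q(v)>0$. Restriction to $v^\perp$ removes exactly one positive square and no negative one.

If $c=0$, then $Q(v)=0$. Restriction to the complement of a nonzero isotropic vector removes one square of each sign, which gives Statement 1. Q.E.D.

## Appendix B Proof of Theorem 2

### Preliminaries

Put $y=1/x$, $t=\log y$ and $U(t)=\log u'(x)$. We regard functions of $t$ also as functions of $y$. Define
$$\psi(y)=\frac{\phi_x}{x}=\frac{1-\exp\{t-U^{-1}(U(t)+s)\}}{s}\pmod{s^{n-1}}.$$
The coefficient $\psi_j$ is a smooth function of $U'(t),\dots,U^{(j+1)}(t)$, and
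$$\frac{\partial\psi_j}{\partial U^{(j+1)}}=-\frac1{(j+1)!\,(U')^{j+2}}.\tag{5}$$
For logarithmic utility, $U(t)=t$ and $\psi$ is a constant $\psi^0$, with $D_j(\psi^0)=(j-1)!$.

To an economy $\mu$ associate $\nu=\sum(p_ix_i/z)\,\delta_{1/x_i}$. This is a bijection of finitely supported probability measures, and it preserves the number of atoms. The mean of $\nu$ is $\bar y=1/z$. By the homogeneity of (1),
$$D_j(\mu)=z^{1-j}D_j\Big(\int\psi\,d\nu\Big).\tag{6}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ such that $\chi^{(j)}(0)=0$ for $j\le n-2$, and such that $\chi^{(n-1)}$ attains its maximum value $1$ only at $0$, with $\chi^{(n+1)}(0)<0$. To obtain $\chi^{(n-1)}$, take a narrow bump and cancel its moments of orders $0,\dots,n-2$ on each half-line by small functions supported in $\pm[1,2]$.

### Statement 1

Let $N=\lfloor n/2\rfloor$ and $c=0$, and now write $\psi=(a,b)$ and $\psi^0=(a^0,b^0)$. Let $\lambda$ be the affine function tangent to $G$ at $a^0$. Put $\tilde G=G-\lambda$ and $\kappa=G(a^0)-b^0>0$. By (2) and (6), $D_n(\mu)$ has the sign of
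$$\tilde G\Big(\int a\,d\nu\Big)+\int(\lambda(a)-b)\,d\nu.\tag{7}$$

Choose a small open ball around $a^0$ on which $D_2,\dots,D_{n-1}>0$, and whose diameter times the Lipschitz constant of $\tilde G$ on it is at most $\kappa/2$. By Lemma 1 there are arbitrarily small simplices with $N$ vertices $v_1,\dots,v_N$ and barycenter $a^0$ such that $\tilde G\ge2\eta$ on the relative boundary, for some $\eta>0$.

If the simplex is small enough, (5) gives a small, compactly supported perturbation of $U(t)=t$ with these properties:

- $a=v_i$ at $t=i$, for $i=1,\dots,N$;
- $a$ stays in a compact subset of the ball;
- $\lambda(a)-b\ge\kappa/2$ everywhere.

Now add $\sum_i c_i\delta^{n-1}\chi((t-i)/\delta)$ to $U$, with $\delta>0$ small. This changes $a$ by $O(\delta)$, and not at all at $t=i$. Choose the $c_i$, independently of $\delta$, so that $\lambda(a)-b=-\eta$ at $t=i$. Since $\chi^{(n-1)}\le1$, we have $\lambda(a)-b\ge-\eta-O(\delta)$ on the supports of the added terms.

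If $\nu$ is uniform on the points $t=1,\dots,N$, then (7) equals $-\eta$.

Suppose instead that $\nu$ has fewer than $N$ atoms, and let $\tau$ be its mass outside those supports. The distance from $\int a\,d\nu$ to the boundary of the simplex is at most $\tau$ times the diameter of the ball, plus $O(\delta)$. So (7) is at least
$$2\eta-\kappa\tau/2+\kappa\tau/2-\eta-O(\delta),$$
which is positive for small $\delta$. As $N\ge2$, this includes one-class economies, so the derivatives of $u$ have the required signs.

### Statements 2 and 3

For Statement 2 take $\sigma=1$ and $N=\lfloor n/2\rfloor+1$. For Statement 3 take $\sigma=-1$ and $N=\lceil n/2\rceil+1$. Write $A=D_n/D_m$. By (6), we must control the sign of
$$\Delta(\nu)=\sigma\Big[A\Big(\int\psi\,d\nu\Big)-A(\psi(\bar y))\Big].$$

Let $E=\ker dA(\psi^0)$ and $B=\frac\sigma2d^2A(\psi^0)$. With $c=A(\psi^0)$ we have $A-c=F/D_m$. Thus on $E$ the form $B$ is a positive multiple of $\sigma Q$. By Lemma 1 it has $N-2$ positive squares there and, as $n\ge4$, at least one negative square.

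Choose distinct positive numbers $y_1,\dots,y_N$, all different from $1$, with average $1$. Put $y_0=1$. Let $P$ be the $(N-2)$-dimensional polytope of probability vectors $p$ with $\sum_{i=1}^Np_iy_i=1$, and let $p^*$ be the uniform vector. Using a negative vector and a positive subspace orthogonal to it, choose $e_1,\dots,e_N\in E$ such that
$$B\Big(\sum p_ie_i\Big)=|p-p^*|^2-1\qquad(p\in P).\tag{8}$$

**Step 1: the form of the utility function.** Let $\mathcal W$ consist of the real polynomials times $e^{-t^2}$. This space is dense in the Schwartz space, and its members can match any finite set of values and derivatives. We take
$$u'(x)=y\,\big(1+\varepsilon w(t)+\varepsilon^2\tilde w(t)\big),\qquad w,\tilde w\in\mathcal W.\tag{9}$$
Write $w+\varepsilon\tilde w=\int f(\zeta)e^{i\zeta t}d\zeta$. Then
$$u'(x)=\int_0^\infty e^{-xr}\Big(1+\varepsilon\int\frac{f(\zeta)\,r^{i\zeta}}{\Gamma(1+i\zeta)}\,d\zeta\Big)dr.$$
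The inner integral is real. It is bounded uniformly in $r$ and $\varepsilon\le1$, because $f$ has Gaussian decay while $1/\Gamma(1+i\zeta)$ grows only exponentially. Hence $u'$ is completely monotone for small $\varepsilon$.

We have $\psi=\psi^0+\varepsilon\psi^1+\varepsilon^2\psi^2+O(\varepsilon^3)$, uniformly in $t$ and with each $t$-derivative. In particular, $D_1,\dots,D_n$ are positive in every economy when $\varepsilon$ is small. By (5), $\psi^1$ is an invertible triangular linear function of $(w',\dots,w^{(n-1)})$. Moreover,
$$\sigma\,dA(\psi^0)\psi^1=\Lambda w,\qquad\sigma\,dA(\psi^0)\psi^2=\Lambda\tilde w+(\text{a term depending only on }w),\tag{10}$$
where $\Lambda$ is a differential operator in $t$ with constant coefficients and order exactly $n-1$.

**Step 2: the choice of $w$.** We claim that there are $\theta>0$ and $w\in\mathcal W$ such that:

(a) $k(y)=\Lambda w+1+y$ is nonnegative, vanishes exactly at $y_0,\dots,y_N$, and has $k''>0$ at these points;

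(b) for $i\geq1$, the first $n-2$ coordinates of $\psi^1(y_i)-\psi^1(1)$ are those of $\theta e_i$.

Start with $w\in C_c^\infty$ satisfying (b), and scale $w$ and $\theta$ together so that $|\Lambda w|<1/2$. Let $\chi_1\in C_c^\infty$ equal $t^n$ near $0$. At each $t_i=\log y_i$, $0\le i\le N$, add
$$c_i\delta^{n-1}\chi\Big(\frac{t-t_i}\delta\Big)+c_i'\delta^n\chi_1\Big(\frac{t-t_i}\delta\Big).$$
This preserves (b). Since $\chi^{(n)}(0)=0$, we can choose $c_i,c_i'$ independently of $\delta$ so that $k(y_i)=k'(y_i)=0$.

As a function of $r=(t-t_i)/\delta$, $k$ converges locally in $C^2$ to a positive multiple of $1-\chi^{(n-1)}(r)$. So (a) holds for small $\delta$. Finally, replace $w$ by a sufficiently close member of $\mathcal W$ with the same derivatives up to order $n$ at every $t_i$. This proves the claim.

**Step 3: an expansion of $\Delta$.** For a measure $\nu$ that is not a point mass, put
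$$W=\int\frac{(y-\bar y)^2}{1+y}\,d\nu,\qquad d\pi=\frac{(y-\bar y)^2}{W(1+y)}\,d\nu.$$
For a function $f$, put
$$f^\sharp(y)=(1+y)\,\frac{f(y)-f(\bar y)-f'(\bar y)(y-\bar y)}{(y-\bar y)^2}.$$
Then $\pi$ is a probability measure and $\int f\,d\nu-f(\bar y)=W\int f^\sharp d\pi$.

For $\bar y$ near $1$, $W$ is bounded. Also, $f^\sharp$ and its derivative in $\bar y$ are bounded, uniformly in $y$, by a constant times the $C^3$ norm of $f$ in the variable $t$. For $|\bar y-1|\le\varepsilon^2$, Taylor's formula for $A$ at $\psi(\bar y)$ therefore gives, uniformly in $\nu$,
$$\frac{\Delta(\nu)}W=\varepsilon\int k^\sharp d\pi+\varepsilon^2\Big[\int h^\sharp d\pi+W\,B\Big(\int(\psi^1)^\sharp d\pi\Big)\Big]+O(\varepsilon^3).\tag{11}$$
Here and below $\sharp$ is taken at $\bar y=1$, and
$$h=\sigma\,dA(\psi^0)\psi^2+2B(\psi^1(1),\psi^1).$$
All the integrands in (11) extend continuously to $[0,\infty]$. By (a), $k^\sharp=(1+y)k/(y-1)^2$ is nonnegative there and vanishes only at $y_1,\dots,y_N$.

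Let $\eta=1/(2N^2)$. By (10), we can choose $\tilde w$ so that $h(1)=h'(1)=0$ and $h(y_i)=\theta^2(1-\eta)$ for $i\ge1$.

Consider the measures
$$\nu=(1-\tau)\delta_1+\tau\sum p_i\delta_{y_i},\qquad p\in P,\quad0<\tau\le1.\tag{12}$$
For these the first term of (11) vanishes. The vector $\int\psi^1d\nu-\psi^1(1)$ lies in $E$ by (a), so by (b) it equals $\tau\theta\sum p_ie_i$. By (8), $W$ times the bracket in (11) equals
$$\theta^2\tau\,\big[\,1-\eta+\tau(|p-p^*|^2-1)\,\big].\tag{13}$$

At $\tau=1$ and $p=p^*$, this is negative. For small $\varepsilon$ we thus have an $N$-class economy with $z=1$ and $\Delta<0$. By continuity, rescaling its wealth levels gives such an economy for every $z$ near $1$.

If $p$ has a zero coordinate, then $|p-p^*|^2\ge2\eta$ and (13) is positive.

**Step 4: economies with fewer classes.** We show that, for all small $\varepsilon$, $\Delta(\nu)\ge0$ whenever $\nu$ has fewer than $N$ atoms and $|\bar y-1|\le\varepsilon^2$.

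Otherwise there are counterexamples $\nu_j$ with $\varepsilon_j\to0$, and they are not point masses. Pass to a subsequence such that $W_j\to W$ and $\pi_j\to\pi$ weakly on $[0,\infty]$. Since $k^\sharp\ge0$, (11) shows that $\pi$ is carried by $\{y_1,\dots,y_N\}$ and that the limit of the bracket is nonpositive. Moreover, $\pi$ has fewer than $N$ atoms.

If $W=0$, the limit of the bracket is $\int h^\sharp d\pi>0$, a contradiction.

If $W>0$, then $\nu_j$ converges to a probability measure on $\{y_0,\dots,y_N\}$. Its mean is $1$, because $\pi$ has no mass at infinity. It has the form (12), with a zero coordinate in $p$, and its associated pair is $(W,\pi)$. So the limit of the bracket is positive by (13), again a contradiction. Q.E.D.

## Appendix C Proof of Theorem 3

Let $\nu$ range over probability measures on $[0,N-1]$, with mean $\bar\xi$ and variance $V(\nu)$. For a smooth function $h$ and a smooth symmetric kernel $K$, put
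$$\Phi(\nu)=\int h\,d\nu+\iint K\,d\nu\,d\nu,\qquad\Theta(\nu)=\Phi(\nu)-\Phi(\delta_{\bar\xi}).$$
By Taylor's formula, $|\Theta|\le\text{const}\cdot(\|h\|_{C^2}+\|K\|_{C^2})\,V$.

Call $(h,K)$ *separating* if, for some $\kappa>0$, we have $\Theta\ge\kappa V$ on all measures with fewer than $N$ atoms, while $\Theta<0$ at some measure with $N$ atoms. This property is open in the $C^2$ norm. We construct a separating pair and then realize it by a utility function.

**Step 1: a separating pair with $K$ a polynomial of degree at most $R=2N+2$.** Let $Y=\{0,\dots,N-1\}$, and let $\mathcal N$ be the compact set of probability measures on $Y$ with fewer than $N$ atoms. Fix $\nu^*$ with support $Y$ and mean $1/4$. Put $m_j=\int\xi^jd(\nu-\nu^*)$ and
$$\Phi_1(\nu)=\sum_{j=1}^{N-1}m_j^2+Mm_1m_2.$$
This is the double integral of a symmetric polynomial of degree $2N-2$. Its last term contributes $M(\bar\xi-\frac14)V$ to the corresponding $\Theta_1$. Fix $M$ so large that $\Theta_1\ge V$ whenever $\bar\xi\ge\frac12$.

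The sum of squares is bounded away from zero on $\mathcal N$. Hence $\Phi_1\ge2\eta-M'(\bar\xi-\frac14)^2$ on $\mathcal N$, for some $\eta,M'>0$. Since $V\le(N-1)\bar\xi$, we also have $\Theta_1\ge-M''\bar\xi$ for some $M''>0$.

Choose a smooth $h$ that vanishes on $Y$ and satisfies:

- $h(\xi)\le-(M''+1)\xi$ on $[0,\frac18]$;
- $h(\xi)\le\eta-M'(\xi-\frac14)^2-\Phi_1(\delta_\xi)$ on $[\frac18,\frac12]$, with equality at $\frac14$;
- $h\le0$ on $[\frac12,N-1]$.

For $\Phi=\Phi_1+\int h\,d\nu$ we then have $\Theta(\nu^*)=-\eta$, and $\Theta\ge\kappa_0V$ on $\mathcal N$ for some $\kappa_0>0$.

We next penalize measures that are not carried by $Y$. Let $\gamma(\xi)=(1,\xi)\prod_{j\in Y}(\xi-j)\in\mathbb R^2$. The derivative $\gamma'$ never vanishes, and two distinct points have the same image only if both lie in $Y$. Put
$$V_\gamma=\int|\gamma|^2d\nu-\Big|\int\gamma\,d\nu\Big|^2.$$
This has the form of $\Theta$ with a kernel of degree $R$, and it vanishes at $\nu^*$.

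We claim that, for large $L$, $\Theta+LV_\gamma\ge0$ on all measures with fewer than $N$ atoms. If not, take counterexamples $\nu_L\to\nu$ along a sequence $L\to\infty$. They satisfy $\Theta(\nu_L)<0$ and $V_\gamma(\nu_L)/V(\nu_L)\to0$.

If $\nu$ is not a point mass, then $V_\gamma(\nu)=0$ forces $\nu\in\mathcal N$. Thus $\Theta(\nu)>0$, a contradiction.

If $\nu=\delta_\zeta$, pass to a subsequence along which $(\xi-\bar\xi_L)^2\nu_L/V(\nu_L)$ converges to a probability measure $\pi$. Then
$$\int\frac{|\gamma(\xi)-\gamma(\zeta)|^2}{(\xi-\zeta)^2}\,d\pi=0,$$
so $\zeta\in Y$ and $\pi$ is carried by $Y\setminus\{\zeta\}$. Meanwhile $\Theta(\nu_L)/V(\nu_L)\to\int\ell\,d\pi$, where $\ell(\xi)$ is the second divided difference of $h+2K(\zeta,\cdot)$ at $\zeta,\zeta,\xi$. For $\xi\in Y\setminus\{\zeta\}$, the value $\ell(\xi)$ is the limit of $\Theta/V$ along $(1-\tau)\delta_\zeta+\tau\delta_\xi\in\mathcal N$ as $\tau\downarrow0$. So $\ell(\xi)\ge\kappa_0$, again a contradiction.

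This proves the claim. Adding a small positive multiple of $\xi^2$ to $h$ now gives a separating pair.

**Step 2: approximating the kernel.** For a polynomial $g$, put
$$K_g(\xi,\xi')=(\partial_\xi+\partial_{\xi'})^n\,g(\xi)g(\xi').$$
We show that every symmetric polynomial $K$ of degree at most $R$ is a limit of kernels $K_g$ with $\deg g\le n-2$.

Since $n\ge4(N+2)^2$, the interval $(n/2+R,\,n-2]$ contains a set $\mathcal J$ of $N+2$ integers spaced $R+1$ apart. Take
$$g=\sum_{j\in\mathcal J}\Big(\frac{\xi^j}{j!}+\sum_{r=0}^Rc_{jr}\frac{\xi^{n-j+r}}{(n-j+r)!}\Big).$$
Two monomials with exponents $i$ and $i'$ contribute to $K_g$ only in degree $i+i'-n$. This lies in $[0,R]$ only for the pairs $\{j,\,n-j+r\}$. For $r\le R$, the part of $K_g$ of degree $r$ is therefore
$$\sum_{j\in\mathcal J}c_{jr}\sum_{k+l=r}\Big[\binom n{j-k}+\binom n{j-l}\Big]\frac{\xi^k\xi'^l}{k!\,l!}.$$

Put $j'=n+r-j$, and let $(j)_k$ denote the falling factorial. The bracket equals $n!/(j!\,j'!)$ times
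$$P_k(j)=(j)_k(j')_l+(j)_l(j')_k.$$
As $j+j'$ is fixed, $P_k$ is a polynomial in $jj'$ of degree at most $r/2\le N+1$. The $N+2$ products $jj'$ with $j\in\mathcal J$ are distinct. Hence any linear relation among the $P_k$, $0\le k\le r/2$, that holds on $\mathcal J$ holds for all $j$. Evaluating it at $j=0,1,\dots,\lfloor r/2\rfloor$ in turn shows that it is trivial.

It follows that the part of $K_g$ of degree at most $R$ can be any prescribed symmetric polynomial, with the $c_{jr}$ depending linearly on it. Prescribe $\rho^RK(\xi/\rho,\xi'/\rho)$, whose coefficients stay bounded as $\rho\downarrow0$, and call the resulting polynomial $g_\rho$. Then $g(\xi)=\rho^{-(n+R)/2}g_\rho(\rho\xi)$ satisfies $K_g=K+O(\rho)$. We may thus fix a separating pair $(h,K_g)$.

**Step 3: the utility function.** Use the notation of Appendix B with $\sigma=1$. Take $u$ as in (9) on the interval $y=1+\delta\xi$, $0\le\xi\le N-1$, now allowing any smooth $w$ and $\tilde w$. Let $w$ solve
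$$\Lambda w=0,\qquad w^{(i)}(0)=\delta^{n/2-i}g^{(i)}(0)\quad(0\le i\le n-2).$$
Then $\psi^1$ takes values in $E$. For fixed $\delta$, Taylor's formula gives, uniformly in $\nu$,
$$\Delta(\nu)=\varepsilon^2\,\Theta(\nu)+O(\varepsilon^3V(\nu)),\tag{14}$$
where $\Theta$ is formed from the function $dA(\psi^0)\psi^2$ and the kernel $B(\psi^1(y),\psi^1(y'))$.

As $\delta\to0$, the rescaled equation for $w$ tends to $g^{(n-1)}=0$. Hence $\delta^{-n/2}w(\delta\xi)\to g(\xi)$ locally, with all derivatives. By (5),
$$\delta^{\,j+1-n/2}\,\psi^1_j(1+\delta\xi)\to-\frac{g^{(j+1)}(\xi)}{(j+1)!}.$$
By (4), the kernel therefore converges in $C^2$ to a positive multiple of
$$\sum_{i=1}^{n-1}\binom ni g^{(i)}(\xi)\,g^{(n-i)}(\xi')=K_g(\xi,\xi').$$

By (10), the function $dA(\psi^0)\psi^2$ can be prescribed freely by solving a linear differential equation for $\tilde w$. We can thus fix $\delta$ and $\tilde w$ so that the pair in (14) is separating.

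For small $\varepsilon$, $\Delta\ge0$ on all measures with fewer than $N$ atoms, and $\Delta<0$ at one with $N$ atoms. By continuity, the atoms of the latter can be moved into the interior of the interval. Finally, $\psi$ is uniformly close to $\psi^0$, so $D_1,\dots,D_n$ are positive in every economy. Q.E.D.

## REFERENCES

1. A Class of Linearly Constrained Nonlinear Optimization Problems with Corner Point Optimal Solutions and Applications in Finance (2012). Manuscript dated August 9, 2012.

2. Caballé, J., and A. Pomansky (1996). Mixed Risk Aversion. Journal of Economic Theory 71, 485-513.

3. Ekern, S. (1980). Increasing Nth Degree Risk. Economics Letters 6, 329-333.

4. Gessel, I. M. (2016). Lagrange Inversion. Journal of Combinatorial Theory, Series A 144, 212-249.

5. Gollier, C. (2001). Wealth Inequality and Asset Pricing. Review of Economic Studies 68, 181-203.

6. Gollier, C., and M. S. Kimball (1996). Toward a Systematic Approach to the Economic Effects of Uncertainty: Characterizing Utility Functions. Discussion paper, University of Michigan.

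7. Hager, W. W., P. M. Pardalos, I. M. Roussos, and H. D. Sahinoglou (1991). Active Constraints, Indefinite Quadratic Test Problems, and Complexity. Journal of Optimization Theory and Applications 68, 499-511.

8. Hara, C., J. Huang, and C. Kuzmics (2007). Representative Consumer's Risk Aversion and Efficient Risk-Sharing Rules. Journal of Economic Theory 137, 652-672.

9. Liu, L., and J. Meyer (2013). Substituting One Risk Increase for Another: A Method for Measuring Risk Aversion. Journal of Economic Theory 148, 2706-2718.

10. Suen, R. M. H. (2018). Standard Risk Aversion and Efficient Risk Sharing. MPRA Paper 88881.
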